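# GSEMO Outperforms Greedy Algorithms on Random Graphs under Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-objective evolutionary algorithm GSEMO often beats greedy algorithms in experiments on submodular maximization, but proofs of an advantage have relied on specially structured instances. Do and Neumann observed such an advantage, within quadratic run time, for maximum cuts in random graphs under partition matroid constraints. We prove this behaviour for small budgets. For a fixed number of blocks with unequal budgets that sum to a small constant fraction of the $n$ vertices, GSEMO exceeds GREEDY by $\Omega(n^{3/2})$ in expected run time $\mathcal O(n^2)$, with high probability over the graph. The share of GREEDY's optimality gap that remains tends to zero with the budget fraction. We also obtain separations for equal budgets, and show that GSEMO finds an exact optimum when the total budget is at most $\sqrt n/\ln^5 n$. The lower bounds apply to every black-box algorithm that builds its solution by irrevocable additions chosen from marginal gains. All results hold for monotone vertex coverage as well.

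## 1 Introduction

Runtime analysis has shown that evolutionary algorithms with multi-objective formulations match the worst-case guarantees of greedy algorithms on many submodular problems. The usual proof shows that mutation can imitate a greedy step. The practical reason to spend extra evaluations on an evolutionary algorithm, however, is that it tends to return a better solution, and imitation cannot explain this.

Do and Neumann [1] give a clear example. On random weighted graphs under partition matroid constraints, they found that GSEMO usually produces a larger cut than GREEDY within $4n^2$ evaluations, and does so more reliably as $n$ grows. Our goal is to prove such an advantage on random graphs with no planted structure, and to identify its cause.

### 1.1 Related work

Friedrich and Neumann [2] proved approximation guarantees for GSEMO under matroid constraints. For partition matroids, GREEDY was analyzed in [3] and GSEMO in [1]. With $k$ blocks, the ratios proved in [1] for submodular functions are at most $1-e^{-1/k}$. For Max Cut with a constant number of cardinality constraints, semidefinite programming gives ratio about $0.858$ [4]. Constant ratios cannot distinguish algorithms on dense random graphs, where every solution that uses all its budgets has ratio $1-o(1)$.

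Pareto optimization is known to beat greedy algorithms on a special subclass of sparse regression [5] and on constructed examples [6]. Randomized search heuristics have also been analyzed on random instances of number partitioning [7], vertex cover [8] and planted satisfiability [9]. We know of no earlier separation of GSEMO from GREEDY on an unplanted random model.

For cuts in random graphs, the quantity of interest is the second-order term of the objective [10]. The direction of a comparison at this scale is not obvious. For the largest average submatrix of a Gaussian matrix, for instance, a greedy construction beats the standard local search [11].

Our proofs use several earlier ideas. Lemma 4 is related to the winner gap of Beier and Vöcking [12] and the stable instances of Bilu and Linial [13]. Lemma 7 uses degree-preserving switchings [14]. Our class of greedy algorithms is in the spirit of priority algorithms [15].

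### 1.2 Our contribution

Let $d$ be the total budget, and call the difference between the optimal value and the value of a solution its *regret*. In this overview, a tilde hides powers of $\ln(n/d)$, and $d/n$ is at most a small constant.

- Under any partition matroid, GSEMO reaches regret $\tilde{\mathcal O}(1+d^3/n^{3/2})$ in polynomial expected time. It finds an optimum if $d\le\sqrt n/\ln^5n$ (Theorem 1).
- For $k\ge2$ blocks of equal size and a wide range of parameters, GREEDY has regret $\tilde\Omega(sd/\sqrt n)$. Here $s=\sqrt{kd}$ for equal budgets, and $s=\Theta(d)$ for a fixed number of substantially unequal budgets. The bound holds for every constructive algorithm in the sense of Definition 3 (Theorem 2).
- Throughout that range, GSEMO removes almost all of GREEDY's regret (Theorem 3). For fixed $k$ and unequal linear budgets, it does so in quadratic time (Theorem 4).

The cause is that GREEDY fills some blocks about $s$ steps before it stops. Its remaining choices then shift the marginal values in those blocks by about $\sqrt s$, and it cannot respond.

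The results are asymptotic and need $d/n$ to be small. They do not cover the value $d\approx n/2$ used in the partition experiments of [1].

Section 2 defines the model and the algorithms. Section 3 analyzes GSEMO, Section 4 compares it with greedy algorithms, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem definition

A set $V$ of $n$ vertices is partitioned into blocks $B_1,\dots,B_k$ with integer budgets $1\le d_i\le|B_i|$. Let $d=\sum_i d_i$. A set $X$ is *feasible* if $|X\cap B_i|\le d_i$ for all $i$, and is a *base* if equality holds for all $i$.

Each unordered pair $e$ of vertices has an independent weight $w_e$, drawn from a fixed distribution $\nu$ on $[0,1]$ with mean $\mu$ and variance $\sigma^2$. We assume there are $\delta>0$ and disjoint sets $I_0$ and $I_1=I_0+\delta$ of positive probability such that adding $\delta$ maps $\nu(\cdot\mid I_0)$ to $\nu(\cdot\mid I_1)$. Two examples are:

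- Each edge is present with fixed probability $p\in(0,1]$ and has a uniform weight in $[0,1]$. This is the independent-edge version of the model in [1]. Take $I_0=(0,1/2]$ and $\delta=1/2$.
- The unweighted graph $G(n,p)$ with fixed $p\in(0,1)$. Take $I_0=\{0\}$ and $\delta=1$.

Write $w[S]$ for the weight inside $S$, $w(S,T)$ for the weight between disjoint sets, and $D(S)$ for the sum of the weighted degrees $D(v)$ over $S$. A bar, as in $\bar D(S)$, means that each $w_e$ is replaced by $w_e-\mu$. We maximize
$$f(X)=D(X)-\theta\,w[X],\qquad\theta\in\{1,2\}.$$
For $\theta=2$ this is the cut function, and for $\theta=1$ it is the monotone coverage function. Both are submodular.

**Definition 1.** $OPT=OPT(w)$ is a base of maximum value, with ties broken by a fixed rule. The *regret* of a feasible set is $\Delta(X)=f(OPT)-f(X)$.

**Definition 2.** A *swap* for a base $X$ is a pair $(a,u)$ in one block with $a\in X$ and $u\notin X$. Its *gain* is $f(X-a+u)-f(X)$, and its *loss* is the negative of its gain. The *distance* between bases is $\operatorname{dist}(X,X')=|X\setminus X'|$.

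Bases at distance $j$ differ by $j$ disjoint swaps, and performing any subset of these swaps gives a base.

Throughout, we put
$$\ell=\ln(n/d),\qquad\Lambda=d/\sqrt n,$$
and assume that $\ell$ exceeds a sufficiently large constant. Positive constants $c,C$ may change from line to line. Unless stated otherwise, constants depend only on $\nu$, and in Section 4 also on a parameter $\alpha$. Since $n=e^{2\ell}\Lambda^2$,
$$\ln n\le2\ell(1+\Lambda),\qquad \ln(en/r)\le3\ell\quad\text{for }r\ge\Lambda^2.\tag{1}$$
Hence, for a base $X$ and an integer $r$ with $\Lambda^2\le r\le n$,
$$|\{X':\operatorname{dist}(X,X')\le r\}|\le(en/r)^{2r}\le e^{6\ell r}.\tag{2}$$

### 2.2 Algorithm descriptions

We use GSEMO as formulated in [1]. It maximizes $(f_1(X),-|X|)$, where $f_1=f$ on feasible sets and $f_1=-\infty$ elsewhere. The population starts as $\{\emptyset\}$. Each iteration chooses a parent uniformly and flips each of its bits independently with probability $1/n$. Unless the offspring is strictly dominated, it enters the population and removes all members that it weakly dominates. Run time is the number of iterations.

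The population has at most $d+1$ members, and its best $f$-value never decreases. Thus a specified addition to the best member occurs with probability at least $1/(e(d+1)n)$, and a specified swap with probability at least $1/(e(d+1)n^2)$.

**Definition 3.** A *constructive algorithm* starts with $Y=\emptyset$. In each step it sees $f_1(Y+v)$ for all $v\notin Y$, and then either stops or permanently adds a feasible vertex. It may use everything seen so far, private randomness and unlimited computation. Vertices are presented under uniformly random names, so names reveal nothing about blocks.

Random names correspond to the random assignment of vertices to blocks in [1]. GREEDY is the constructive algorithm that adds a feasible vertex of largest marginal gain while that gain is positive. Its sampling and threshold variants are also constructive.

We use the Hoeffding, Chernoff and Berry–Esseen inequalities, and the following tools.

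- *Additive drift* [16]. If a non-negative process starting at $Z_0$ decreases by at least $x$ in expectation at each step before reaching its target, the expected hitting time is at most $Z_0/x$.
- *Multiplicative drift* [17]. If the expected decrease is at least $x$ times the current value, and all values before the target are at least $1$, the bound is $(1+\ln Z_0)/x$.
- *Efron–Stein inequality* [18]. If $M$ is a function of independent variables and $M_i$ does not depend on the $i$-th variable, then $\operatorname{Var}M\le\sum_iE[(M-M_i)^2]$.

## 3 Approximation guarantees

We show that swaps can improve every base that is not very close to optimal. First we record some uniform estimates. For a large constant $C_0\ge10$, let
$$Q(j)=C_0\,j^{3/2}\sqrt{\ln(en/j)}.$$
Both $Q(j)$ and $Q(j)/j$ increase on $(0,n]$.

**Lemma 1.** *With probability $1-\mathcal O(1/n)$, the following hold.*

1. *Every vertex has weighted degree at least $\mu n/2$ and lies in at least $cn$ pairs of weight at most $\mu$.*
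2. *For $1\le j\le n$ and disjoint sets $S,T$ of size at most $j$, both $|\bar w[S]|$ and $|\bar w(S,T)|$ are at most $Q(j)/10$.*
3. *For $1\le j\le n$ and $|S|\le j$, we have $|\bar D(S)|\le Cj\sqrt{n\ln(en/j)}$.*
4. *Bases $X,X'$ at distance $j$ satisfy $|f(X)-f(X')|\le Cn\sqrt j$.*

*Proof.* Each claim follows from Hoeffding's inequality and a union bound. The first fails at a given vertex with probability $e^{-\Omega(n)}$.

The sums in the second and third claims have at most $j^2$ and $jn$ independent centered bounded terms, respectively. There are at most $(en/j)^{2j}$ choices of sets. For large enough constants, each fails with probability $\mathcal O((en/j)^{-4j})$. Since $(en/j)^j\ge n$, the total over all $j$ is $\mathcal O(1/n)$.

The difference in the last claim has mean zero and at most $2jn$ terms, and there are at most $4^n$ pairs of bases. ∎

We call weights satisfying Lemma 1 *typical*. They have three consequences.

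First, adding a vertex to a feasible set gains at least $\mu n/2-2d\ge\mu n/4$. In particular, $OPT$ is optimal among all feasible sets.

Second, if $j$ disjoint swaps lead from $X$ to $X'$, and their gains at $X$ sum to $G$, then
$$|f(X')-f(X)-G|\le Q(j).\tag{3}$$
Indeed, for swaps $(a_i,u_i)$ with $S=\{a_i\}$ and $T=\{u_i\}$, the difference equals
$$-\theta\Big(\bar w[S]+\bar w[T]-\bar w(S,T)+\sum_i\bar w_{a_iu_i}\Big).$$

Third, for a base $X$ and $T\subseteq X$,
$$|\bar w(T,V\setminus X)-\bar D(T)|=|2\bar w[T]+\bar w(T,X\setminus T)|\le Q(d)\le d\sqrt n/\ell.\tag{4}$$

Our main tool is a small perturbation of the weights leaving a base. Fix a base $X$, a set $T\subseteq X$, a sign, and a number $\eta$ with
$$\ell^2(1+\Lambda)\le\eta\le\sqrt n.\tag{5}$$
Independently for each pair $e$ between $T$ and $V\setminus X$, draw $z_e\sim\nu$ and replace $w_e$ by $z_e$ with probability $\frac\eta n\max\{0,\pm(z_e-w_e)\}$. Denote the new weights by $w^\pm$ and the new objective by $f^\pm$. Thus $w^+\ge w\ge w^-$. Let $y(v)$ be the total absolute change on pairs containing $v$, and put $\zeta=\ell^{3/2}(1+\Lambda)$.

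**Lemma 2.** *There are constants $\gamma>0$ and $C_1\ge1$ with the following properties.*

*(a) For every event $\mathcal E$ and real $x$,*
$$\Pr\big[w^\pm\in\mathcal E,\ \pm\tfrac\eta n\bar w^\pm(T,V\setminus X)\le x\big]\le e^x\Pr[w\in\mathcal E].$$

*(b) Given typical $w$, with probability at least $1-1/n$ we have $y(v)\le2\eta$ on $T$ and $y(v)\le\zeta$ outside $T$. If $T=X$ and the sign is positive, then within the same probability bound, for all bases $X'$,*
$$f^+(X)-f^+(X')\ge f(X)-f(X')+\gamma\eta\operatorname{dist}(X,X'),$$
*and $\frac\eta n\bar w^+(X,V\setminus X)\le C_1\eta\Lambda\sqrt\ell$.*

*Proof.* With $z\sim\nu$, the density of a perturbed weight $w_e^+$ with respect to $\nu$, at a point $x$, is
$$1-\tfrac\eta nE(z-x)_++\tfrac\eta nE(x-z)_+=1+\tfrac\eta n(x-\mu).$$
For $w_e^-$ it is $1-\frac\eta n(x-\mu)$. Multiplying these densities and using $1+u\le e^u$ proves (a).

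Given $w$, each $y(v)$ is a sum of independent variables in $[0,1]$. Its mean is at most $\eta$ on $T$, and at most $\eta d/n\le\Lambda$ elsewhere. For the positive sign, each $v\in T$ lies in at least $cn-d$ perturbed pairs of weight at most $\mu$. Each of these has expected increase at least $\frac\eta nE[(z-\mu)_+^2]$. So the mean of $y(v)$ is at least $4\gamma\eta$ for a constant $\gamma>0$.

By (1) and (5), $\eta\ge\zeta\ge\frac12\sqrt\ell\ln n$. Chernoff bounds and a union bound therefore give the upper bounds on $y$, together with $y(v)\ge2\gamma\eta$ on $T$ for the positive sign.

Now let $T=X$ and take the positive sign. Every increase counts in $f^+(X)$, while increases between $X\setminus X'$ and $V\setminus(X\cup X')$ do not count in $f^+(X')$. The latter total at least
$$\sum_{a\in X\setminus X'}y(a)-\sum_{u\in X'\setminus X}y(u)\ge(2\gamma\eta-\zeta)\operatorname{dist}(X,X'),$$
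and $\zeta\le\eta/\sqrt\ell\le\gamma\eta$. Finally, Lemma 1 and (4) give $\bar w^+(X,V\setminus X)\le Cd\sqrt{n\ell}+2\eta d$, which implies the last claim. ∎

A small perturbation thus moves the optimum close to any given good base. Only few bases can be close to the optimum, so good bases must be rare. This yields quadratic growth of the regret.

**Lemma 3.** *There are constants $c_2>0$ and $C_2\ge1$ such that the following holds for $m_0=\lceil C_2\ell^4(1+\Lambda)^2\rceil$. With probability $1-\mathcal O(1/n)$, the weights are typical and every base $X$ at distance $j\ge m_0$ from $OPT$ satisfies*
$$\Delta(X)\ge\frac{c_2j^2}{\Lambda\ell^{3/2}}\ge20Q(j).$$

*Proof.* Fix $j\in[m_0,d]$, and set
$$r=\left\lceil\frac{j}{100\ell}\right\rceil,\qquad\eta=\frac{j}{20C_1\Lambda\sqrt\ell}.$$
Then $\Lambda^2\le r\le j/(50\ell)$, and (5) holds. Let $N$ count the bases with regret less than $\gamma\eta r$.

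Fix a base $X$ and perturb upwards with $T=X$. If $w$ is typical and $X$ is counted by $N$, then with probability at least $1/2$ the conclusions of Lemma 2(b) hold. They imply $\operatorname{dist}(X,OPT(w^+))<r$. By Lemma 2(a),
$$\Pr[w\text{ typical},\ \Delta(X)<\gamma\eta r]\le2e^{j/20}\Pr[\operatorname{dist}(X,OPT)<r].$$
Summing over $X$ and using (2) gives $E[N\,\mathbf 1_{w\text{ typical}}]\le2e^{0.17j}$. Hence $\Pr[w\text{ typical},\ N\ge2^j]\le2e^{-j/2}$.

Put $c_2=\gamma/(4000C_1)$ and $H=c_2j^2/(\Lambda\ell^{3/2})$, so that $2H\le\gamma\eta r$. By (1), $Q(j)\le C_0j^{3/2}\sqrt{3\ell}$, so $H\ge20Q(j)$ if $C_2$ is large.

Suppose $w$ is typical and some base $X$ at distance $j$ from $OPT$ has $\Delta(X)<H$. Take $j$ disjoint swaps from $OPT$ to $X$. Their losses are non-negative and, by (3), sum to at most $\Delta(X)+Q(j)$. Applying (3) again, every subset of these swaps gives a base of regret at most $\Delta(X)+2Q(j)<2H$. Thus $N\ge2^j$.

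The lemma follows by summing over $j$, since $m_0\ge2\ln n$ by (1). ∎

For smaller budgets, we can also control the bases next to the optimum.

**Lemma 4.** *If $d\le\sqrt n/\ln^5n$, then with probability $1-\mathcal O(1/\ln n)$ every base satisfies $\Delta(X)\ge\gamma\ell^3\operatorname{dist}(X,OPT)$.*

*Proof.* Take $\eta=\ell^3$. Then (5) holds and $C_1\eta\Lambda\sqrt\ell\le1/\ell$. Let $\mathcal E_X$ be the event that $f(X)-f(X')\ge\gamma\eta\operatorname{dist}(X,X')$ for all bases $X'$. Lemma 2 gives
$$(1-1/n)\Pr[w\text{ typical},\ OPT=X]\le e^{1/\ell}\Pr[\mathcal E_X].$$
The events $\mathcal E_X$ are disjoint, since $\mathcal E_X$ makes $X$ the unique best base. Summing over $X$ shows that their union has probability $1-\mathcal O(1/\ell)$. Here $\ell\ge\frac12\ln n$. ∎

These lemmas give the guarantee for GSEMO. Define
$$\rho=\ell^7(1+\Lambda)^3.$$

**Theorem 1.** *Under any partition matroid with $d/n$ at most a sufficiently small constant, the following holds with probability $1-\mathcal O(1/n)$ over the graph. GSEMO finds a feasible solution of regret at most $\rho$ in expected run time $\mathcal O(dn^2\log n)$.*

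*If $d\le\sqrt n/\ln^5n$, then with probability $1-\mathcal O(1/\ln n)$ over the graph it finds an optimum in the same expected run time.*

*Proof.* Assume the conclusion of Lemma 3. Consider a base $X$ with $\Delta(X)>\rho$, at distance $j$ from $OPT$. If $j\ge m_0$, then $\Delta(X)\ge2Q(j)$ by that lemma. If $j<m_0$, the same holds because $2Q(m_0)=\mathcal O(\ell^{13/2}(1+\Lambda)^3)\le\rho$. By (3),
$$\text{any disjoint swaps leading from }X\text{ to }OPT\text{ have total gain at least }\Delta(X)/2.\tag{6}$$

Let $X$ be the best member of the population, and suppose $\Delta(X)>\rho$. If $X$ is a base, (6) shows that the smallest regret in the population decreases in expectation by at least $\Delta(X)/(2e(d+1)n^2)$. Otherwise, some feasible addition gains at least $\mu n/4$. The expected decrease is then $\Omega(1/d)$, which is $\Omega(\Delta(X)/(dn^2))$ since $\Delta(X)\le n^2$. Multiplicative drift proves the first claim.

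For the second claim, assume Lemma 4 as well. For $j<m_0$ we now have $Q(j)/j=\mathcal O(\ell^{5/2})$, so $\Delta(X)\ge2Q(j)$ for every non-optimal base. Thus (6) holds for all of them. All positive regrets are at least $1$, so the same drift argument applies. ∎

In particular, (6) shows that every local optimum for swaps has regret at most $\rho$. Under the conditions of the second claim, $OPT$ is the only local optimum.

## 4 Comparison with greedy algorithms

We show that the optimum has many nearly tied swaps. We then show that a constructive algorithm cannot decide all of them correctly in the blocks that it fills early.

### 4.1 Problem setup

From now on, there are $k\ge2$ blocks of equal size $b=n/k$, with budgets
$$\frac d{2k}\le d_1\le\dots\le d_k\le\frac{2d}k.$$
Fix a constant $\alpha\in(0,1/4]$, let $h=\lceil\alpha k\rceil\le k/2$, and define
$$s=\sqrt{kd}+k\,(d_{k+1-h}-d_h)\le3d.$$
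The two terms measure the random and the systematic differences between the times at which blocks fill. We assume
$$\Lambda\sqrt s\ge\ell^9(k+\Lambda^2).\tag{7}$$
Section 4.3 lists concrete ranges in which this holds. Set
$$s'=\lceil s/\ell^2\rceil,\qquad\eta=\sqrt s/\ell^2,\qquad m=\lceil\Lambda\eta/\ell^2\rceil.$$
From (7) and $s\le3d$ we get
$$d/k\ge\ell^9,\qquad d\ge m\ge\ell^5(k+\Lambda^2)\ge4m_0,\qquad\ell^6(1+\Lambda)\le\eta\le\sqrt d.\tag{8}$$
In particular, (5) holds. Also $m\le2\eta^2/\ell^2$, so by (1),
$$Q(2m)=\mathcal O(m\eta/\sqrt\ell).\tag{9}$$

Fix a constructive algorithm. We may assume that it continues until it has a base $Y$, since on typical instances this only increases its value. Let $A$ be the union of the blocks that are full after $d-s'$ steps. Call a union of blocks *large* if it contains at least $\alpha k/4$ blocks.

### 4.2 The regret of constructive algorithms

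**Lemma 5.** *The set $A$ is large with probability $1-\mathcal O(1/\ell)$.*

*Proof.* Fix a sequence of initial choices, and let $u,v$ be feasible next additions. Both were also feasible at every earlier step. Exchange $u$ and $v$ in the weights and in the random naming. This preserves the distribution and everything the algorithm sees up to its next choice. Hence the next vertex is uniform among the feasible additions.

We can therefore generate the sequence of choices as follows. Give the vertices independent exponential clocks of mean $b$, and accept a vertex when its clock rings if its block is not full. The time $\tau_i$ at which $B_i$ fills is a sum of $d_i$ independent exponential variables with means $b/(b-x)\in[1,2]$, for $0\le x<d_i$.

Put $g=s/k$, and pair block $i$ with block $k+1-i$ for each $i\le h$. The difference $\tau_{k+1-i}-\tau_i$ has mean at least $g-\sqrt{d/k}$ and variance $\Theta(d/k)$. The corresponding normal density is $\mathcal O(1/g)$ on $[-g/\ell,g/\ell]$. If $g\le4\sqrt{d/k}$, this follows from the variance. Otherwise, the interval is at distance at least $g/2$ from the mean. Berry–Esseen and (8) now give
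$$\Pr[|\tau_{k+1-i}-\tau_i|\le g/\ell]=\mathcal O(1/\ell).$$

Let $z=\lceil g/(8\ell)\rceil$. The time spanned by the last $z$ acceptances in a block has mean at most $g/(4\ell)$ and variance at most $g/(2\ell)$. By Chebyshev's inequality, it is less than $g/(2\ell)$ except with probability $8\ell/g=\mathcal O(1/\ell)$.

Call a pair good if its filling times differ by more than $g/\ell$ and both spans are less than $g/(2\ell)$. At the midpoint of its filling times, one block is full and the other still needs at least $z$ vertices. By Markov's inequality, at least $h/2$ pairs are good with probability $1-\mathcal O(1/\ell)$. At a median of their midpoints, at least $h/4$ blocks are full and at least $hz/4\ge\alpha s/(32\ell)\ge s'$ additions remain. ∎

Next we find nearly tied swaps. If there were few of them, we could lower the unusually high degrees of the optimal vertices without moving the optimum far. This would lead to a much more likely instance.

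**Lemma 6.** *With probability $1-\mathcal O(\ell/b+e^{-m})$, every large union $U$ of blocks contains $m$ disjoint swaps for $OPT$, each of loss at most $6\eta$.*

*Proof.* We first show that, with probability $1-\mathcal O(\ell/b)$,
$$\bar w(OPT\cap U,V\setminus OPT)\ge cd\sqrt n\quad\text{for all large }U.\tag{10}$$

Call $v$ high if $\bar D(v)\ge\sigma\sqrt n$. By Berry–Esseen, this has probability at least $0.1$, and conditioning on one incident weight changes the probability by $\mathcal O(n^{-1/2})$. The events for $u$ and $v$ are independent given $w_{uv}$, so their covariance is $\mathcal O(1/n)$. By Chebyshev's inequality, $B_i$ has at least $b/20\ge d_i$ high vertices except with probability $\mathcal O(1/b)$. By Markov's inequality, at most $k/\ell$ blocks fail this condition, with probability $1-\mathcal O(\ell/b)$.

Assume this and typicality. Choose a base $R$ that consists of high vertices in every block that does not fail. We have $|R\cap U|\ge\alpha d/8$. At most $2d/\ell$ of these vertices lie in failing blocks, and by Lemma 1 they contribute at least $-Cd\sqrt{n/\ell}$ to $\bar D$. Hence $\bar D(R\cap U)\ge cd\sqrt n$.

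On bases, $f(X)$ equals $\bar D(X)-\theta\bar w[X]$ plus a constant. Comparing $OPT$ with $(OPT\setminus U)\cup(R\cap U)$ therefore gives $\bar D(OPT\cap U)\ge\bar D(R\cap U)-Q(d)$. Now (4) proves (10).

For a fixed base $X$ and large $U$, let $\mathcal E_{X,U}$ be the event that Lemma 3 and (10) hold, $OPT=X$, and $U$ does not contain the required swaps. Suppose this event occurs. Let $W$ be the vertex set of a maximal disjoint family of swaps in $U$ of loss at most $6\eta$. Then $|W|<2m$, and every swap in $U$ avoiding $W$ loses more than $6\eta$.

Perturb downwards with $T=X\cap U$, and assume the bounds on $y$ from Lemma 2(b). We claim that $X'=OPT(w^-)$ is at distance less than $4m$ from $X$.

Suppose instead that $j\ge4m$ disjoint swaps lead from $X$ to $X'$. Call those avoiding $W$ ordinary. Their number $j'$ is at least $j/2\ge m_0$. Let $L$ be their total loss at $X$ under $w$. Applying Lemma 3 and (3) to the ordinary swaps alone gives
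$$L\ge19Q(j')\ge6Q(j).$$
Let $X''$ result from performing only the non-ordinary swaps on $X$. By (3),
$$f(X'')-f(X')\ge L-2Q(j)\ge2L/3.$$
If $j_U$ ordinary swaps lie in $U$, then $6\eta j_U\le L$, since all losses are non-negative. Also $\zeta j'\le Q(j')$, since $\zeta\le\sqrt{m_0}$. Thus the perturbation changes $f(X'')-f(X')$ by at most
$$\sum_{v\in X'\triangle X''}y(v)\le2\eta j_U+2\zeta j'\le L/3+2L/19<2L/3.$$
This contradicts the optimality of $X'$ under $w^-$, and proves the claim.

By (10) and $\eta\le\sqrt d$, we also have $\bar w^-(T,V\setminus X)\ge cd\sqrt n-2\eta d\ge cd\sqrt n/2$. Lemma 2(a) gives
$$\Pr[\mathcal E_{X,U}]\le2e^{-c\Lambda\eta}\Pr[\operatorname{dist}(X,OPT)<4m].$$
By (2), the sum over $X$ and $U$ is at most $2^{k+1}e^{24\ell m-c\Lambda\eta}$. This is at most $e^{-m}$, because $k\le m$ and $\Lambda\eta\ge m\ell^2/2$. ∎

We return to the algorithm's output $Y$. Let $\phi(v)=D(v)-\theta w(\{v\},Y\setminus\{v\})$. A swap $(a,u)$ for $Y$ has gain
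$$\phi(u)-\phi(a)+\theta w_{au}.\tag{11}$$
Let $M(x)$ be the largest number of disjoint swaps for $Y$ inside $A$ with $\phi(u)-\phi(a)\ge x$. The next lemma says that many near ties come with many substantial improvements.

**Lemma 7.** $\Pr[M(-8\eta)\ge m/4\text{ and }M(\eta)<m/100]=\mathcal O(1/m)$.

*Proof.* Fix the names and the algorithm's private randomness. Make the following choices by a fixed rule depending only on its sequence of additions.

Pair up the vertices of $A\setminus Y$, leaving at most one unpaired, and call these pairs *rows*. Each of the last $s'$ added vertices $a$ lies outside $A$. Give it its own partner $a'\notin Y$ in the same block, and call $(a,a')$ a *column*. A row $(u,u')$ and a column $(a,a')$ form a *cell*, consisting of the pairs $ua,u'a',ua',u'a$. Different cells share no pairs.

A cell is *switchable* if, for some $x\in\{0,1\}$,
$$w_{ua},w_{u'a'}\in I_x,\qquad w_{ua'},w_{u'a}\in I_{1-x}.$$
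Switching it adds $\delta$ to the two weights in $I_0$ and subtracts $\delta$ from the other two. For any fixed cell, this is an involution that preserves the distribution of $w$.

*Switches are invisible to the algorithm.* They preserve all weighted degrees and all weights inside $Y$. Along the sequence of additions, the only marginal gains they change are those of $u$ and $u'$ after $a$ is added. By then $u$ and $u'$ are infeasible. Hence the algorithm sees the same values and makes the same choices.

Condition on the sequence of additions and on $w$ up to switches. The orientations of the switchable cells are then independent fair coins, and $\phi$ is fixed on $Y$. If a row $(u,u')$ has $N$ switchable cells, then
$$\phi(u)=\text{const}+\theta\delta K_u,\qquad K_u\sim\operatorname{Bin}(N,1/2).$$
The same holds for $u'$, with $K_{u'}=N-K_u$. Different rows are independent.

*Almost all rows have many switchable cells.* Before conditioning, a fixed cell is switchable with probability $\kappa=2\nu(I_0)^2\nu(I_1)^2$. Call a row poor if $N<\kappa s'/2$. Take a union bound over all lists of $s'$ columns and $q$ rows with distinct vertices. It shows that $q$ poor rows occur with probability at most $n^{2s'+2q}e^{-cs'q}$. By (1) and (8), $s'\ge\eta^2\ge\ell\ln n$, so this is at most $1/n$ for $q=\lceil C\ln n\rceil$. Switching does not affect which rows are poor. We may thus assume that the conditioning has fewer than $q$ poor rows.

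*Comparing expectations.* Consider a row that is not poor. Put $z=\lceil9\eta/(\theta\delta)\rceil=\mathcal O(\sqrt N/\ell)$. For $i\le N/2+\sqrt{2\ell N}$,
$$\frac{\Pr[K_u=i+z]}{\Pr[K_u=i]}=\prod_{x=i}^{i+z-1}\frac{N-x}{x+1}\ge\left(1-C\sqrt{\ell/N}\right)^z\ge\frac12.$$
So we can couple $K_u$ with an identically distributed copy that equals $K_u+z$ with conditional probability at least $1/2$, whenever $K_u\le N/2+\sqrt{2\ell N}$. By Hoeffding's inequality, the expected number of vertices above this threshold is at most $ne^{-4\ell}\le\Lambda^2$.

Independently in each row that is not poor, choose one of its two vertices uniformly and apply this coupling to it. The resulting copy of $\phi$ has the original conditional distribution. Take a family of swaps attaining $M(-8\eta)$, and discard those whose entering vertex is unpaired, in a poor row, or above the threshold. Each remaining swap satisfies $\phi(u)-\phi(a)\ge\eta$ in the copy with probability at least $1/4$. Therefore, by (1) and (8),
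$$EM(\eta)\ge\tfrac14\big(EM(-8\eta)-\Lambda^2-2q-1\big)\ge\tfrac14\big(EM(-8\eta)-m/40\big).\tag{12}$$

*Concentration.* Deleting a row decreases $M(x)$ by at most $2$. It can decrease $M(x)$ only if the row meets a fixed maximum family, and at most $M(x)$ rows do so. Efron–Stein gives $\operatorname{Var}M(x)\le4EM(x)$.

If $EM(-8\eta)\le m/8$, then $\Pr[M(-8\eta)\ge m/4]=\mathcal O(1/m)$ by Chebyshev's inequality. Otherwise, (12) gives $EM(\eta)\ge m/40$, and so $\Pr[M(\eta)<m/100]=\mathcal O(1/m)$. Removing the conditioning completes the proof. ∎

We can now prove the lower bound.

**Theorem 2.** *In the setting of Section 4.1, including (7), every constructive algorithm returns a solution $Y$ with*
$$\Delta(Y)\ge\frac{s\,d}{\ell^{10}\sqrt n}$$
*with probability $1-\mathcal O(1/\ell)$. In particular, this holds for GREEDY.*

*Proof.* Assume the conclusions of Lemmas 3, 5 and 6, and that the event in Lemma 7 does not occur. Since $b\ge e^\ell$, this has the stated probability.

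If $\operatorname{dist}(Y,OPT)\ge m/4$, then Lemma 3 applies by (8), and
$$\Delta(Y)\ge\frac{c_2m^2}{16\Lambda\ell^{3/2}}\ge\frac{c_2\Lambda s}{16\ell^{19/2}}\ge\frac{\Lambda s}{\ell^{10}}.$$

Otherwise, take the $m$ swaps given by Lemma 6 for $U=A$. At least $m/2$ of them avoid $Y\triangle OPT$ and are therefore also swaps for $Y$. Let $J$ consist of those among them whose loss at $Y$ exceeds $7\eta$, and let $Y'$ result from performing $J$ on $Y$.

Apply (3) three times: from $Y$ to $Y'$, from $OPT$ to $Y$, and from $OPT$ to $Y'$. In the last application, use the union of the two previous families of swaps. It follows that the total losses of $J$ at $Y$ and at $OPT$ differ by at most $3Q(2m)$. Hence $\eta|J|\le3Q(2m)$, and $|J|\le m/4$ by (9).

At least $m/4$ swaps thus have gain at least $-7\eta$ at $Y$. By (11), $M(-8\eta)\ge m/4$, so $M(\eta)\ge m/100$. Performing $\lceil m/100\rceil$ of the latter swaps and using (3) and (9) gives
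$$\Delta(Y)\ge\frac{\eta m}{100}-Q(m)\ge\frac{\eta m}{200}\ge\frac{\Lambda s}{200\ell^6}\ge\frac{\Lambda s}{\ell^{10}}.\qquad∎$$

The theorem places no restriction on the selection rule. The algorithm lacks the necessary information at the time it fills a block.

### 4.3 Cut and coverage maximization under partition matroid constraints

**Theorem 3.** *Under the assumptions of Theorem 2, let $Y$ be the output of any constructive algorithm. With probability $1-\mathcal O(1/\ell)$ over the graph and $Y$, we have $\Delta(Y)>0$, and GSEMO finds in expected run time $\mathcal O(dn^2\log n)$ a feasible solution $X$ with*
$$\frac{\Delta(X)}{\Delta(Y)}\le\frac{\ell^{17}(1+\Lambda)^3}{\Lambda s}\le\frac4\ell.$$
*In particular, $f(X)>f(Y)$.*

*Proof.* The first inequality combines Theorems 1 and 2. Squaring (7) gives $\Lambda^2s\ge\ell^{18}(1+\Lambda)^4/4$, which implies the second. ∎

Substitution verifies (7) in the following cases, for large $n$. Here $\beta>0$ is fixed, $t_0$ is a small constant depending on $\nu,k,\beta$, and $r_0$ is a large constant. In the second row we take $\alpha=1/(2k)$, so that $h=1$.

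| Constraints | Range | Regret ratio when $d\ge\sqrt n$ |
|---|---|---|
| Fixed $k\ge2$, equal budgets | $n^{2/5}\ln^8n\le d\le n^{2/3}/\ln^{12}n$ | $\mathcal O(\ell^{17}d^{3/2}/n)$ |
| Fixed $k\ge2$, $d_k-d_1\ge\beta d$ | $n^{1/3}\ln^7n\le d\le t_0n$ | $\mathcal O(\ell^{17}d/n)$ |
| Blocks of size $r^2$, all budgets $r$ | $r_0\le r\le\sqrt{n/2}$ | $\mathcal O(\ell^{17}/\sqrt r)$ |

In the first two rows, when $d\le\sqrt n/\ln^5n$, GSEMO finds the exact optimum while GREEDY misses it with high probability. For linear budgets in the second row, quadratic time suffices.

**Theorem 4.** *Fix $k\ge2$ and $\beta>0$. There are constants $t_0,C'>0$, depending only on $\nu,k,\beta$, such that the following holds for every fixed $t\in(0,t_0)$. Let the blocks have equal size, with $d=\lfloor tn\rfloor$, all budgets in $[d/(2k),2d/k]$, and $d_k-d_1\ge\beta d$. Let $Y$ be the output of GREEDY or of any other constructive algorithm.*

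*With probability $1-o(1)$ over the graph and $Y$, GSEMO finds in expected run time $\mathcal O(n^2)$ a feasible solution $X$ with*
$$f(X)-f(Y)=\Omega(n^{3/2}),\qquad\Delta(X)\le C'\,t\ln^{17}(1/t)\,\Delta(Y).$$
*The implicit constants may depend on $\nu,k,\beta,t$.*

*Proof.* Take $\alpha=1/(2k)$. Then $s\ge\beta d$, and (7) holds for small $t$ and large $n$.

In Lemma 5 there is now one pair of blocks, and $g=\Theta(n)$. The difference of the two filling times has mean at least $g/2$ and variance $\mathcal O(n)$. By Chebyshev's inequality and the bound $8\ell/g$ in that proof, the pair is good with probability $1-o(1)$. The failure probabilities in Lemmas 3, 6 and 7 are also $o(1)$, since $b$ and $m$ are $\Theta(n)$. So with probability $1-o(1)$, the proof of Theorem 2 gives
$$\Delta(Y)\ge\frac{\beta t^2n^{3/2}}{2\ell^{10}},\qquad\text{whereas}\qquad\rho=(1+o(1))\,\ell^7t^3n^{3/2}.$$
For small $t$, it therefore suffices to reach regret $\rho$ in expected time $\mathcal O(n^2)$.

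Let $X$ be the best member of the population, with $\Delta(X)>\rho$. If $X$ is not a base, it has at least $b/2$ feasible additions, each gaining at least $\mu n/4$. The smallest regret then has drift $\Omega(1)$.

If $X$ is a base, match $X\setminus OPT$ with $OPT\setminus X$ within each block so as to minimize the total gain. By (6), there is a block in which every such matching has total gain at least $\Delta(X)/(2k)=\Omega(n^{3/2})$. Let $j$ be the size of a matching in this block. By Lemma 1 and (3), its total gain is at most $Cn\sqrt j+Q(j)=\mathcal O(n\sqrt j)$. Hence $j=\Omega(n)$.

The $j^2$ possible swaps between the two sets split into $j$ perfect matchings. Their positive gains therefore sum to $\Omega(n^{5/2})$. Each swap occurs with probability $\Omega(n^{-3})$, so the drift is $\Omega(n^{-1/2})$.

By Lemma 1, all bases have regret at most $Cn^{3/2}$. Above this level the drift is thus $\Omega(1)$, and the initial regret is at most $n^2$. Between this level and $\rho$, the drift is $\Omega(n^{-1/2})$. Additive drift bounds the expected length of each phase by $\mathcal O(n^2)$. ∎

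The order $n^{3/2}$ of the advantage over GREEDY is the largest possible, since any two bases differ by $\mathcal O(n^{3/2})$. GREEDY itself uses $\Theta(n^2)$ evaluations here, so GSEMO obtains this advantage at a constant-factor cost in run time.

## 5 Conclusion

We proved that GSEMO outperforms GREEDY, and every constructive black-box algorithm, for cut and coverage maximization on random graphs under a broad range of partition matroid constraints. Constructive algorithms settle near ties in some blocks before the relevant information is available. GSEMO can revise these decisions, and all its local optima are nearly optimal. The analysis uses only elitism, additions and swaps, so the advantage established here does not depend on the diversity of the Pareto population.

Our separation does not cover a single cardinality constraint, a fixed number of equal budgets with total much larger than $n^{2/3}$, or budgets near $n/2$. We have also not shown that either regret bound is tight. These questions remain open.
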